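\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\IQ}{\operatorname{IQ}}
\newcommand{\Qmod}{\operatorname{Qmod}}
\newcommand{\dd}{\mathrm{d}}

\title{Superpolynomial convergence of correlatively sparse Lagrange multiplier expression relaxations for optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the correlatively sparse Lagrange multiplier expression (CS-LME) relaxation of Qu and Tang on discretized polynomial optimal control problems whose Hamiltonian is strongly convex in the control. We prove that its error decays faster than every power of the relaxation order, uniformly in the number $s$ of blocks and over all data of bounded size. The problems may be nonconvex, and their minimizers may be degenerate or nonisolated. Endpoint constraints are allowed if the error includes their violation. For a fixed horizon and a free terminal state, a semidefinite program of size $s\,\varepsilon^{-o(1)}$ therefore certifies the global minimum within $\varepsilon$. The same rate holds in continuous time. Examples show that the rate can be only polynomial without the optimality conditions or with bounds on the controls, that the order must grow exponentially with the horizon, and that finite convergence can fail. The last of these answers a question of Qu and Tang.
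\end{abstract}

\section{Introduction}
Let $k,m,s$ be positive integers, and let $\tau_1,\dots,\tau_s$ be positive step sizes with sum $T$. For states $y_0,\dots,y_s\in\R^k$ and controls $u_1,\dots,u_s\in\R^m$, consider the problem
\begin{equation}\label{eq:P}
\left\{\begin{array}{ll}
\min & f:=f^-(y_0)+\displaystyle\sum_{i=1}^s\tau_i\,\ell_i(y_{i-1},u_i)+f^+(y_s)\\[2pt]
\ \mathrm{s.t.} & y_i=y_{i-1}+\tau_iF_i(y_{i-1},u_i),\quad i=1,\dots,s,\\[2pt]
& h^-(y_0)=0,\quad h^+(y_s)=0.
\end{array}\right.
\end{equation}
Here $f^\pm,\ell_i$ are polynomials and $F_i,h^\pm$ are tuples of polynomials. Either of $h^\pm$ may be empty. We write $f_{\min}$ for the optimal value. Problems of this form arise when an optimal control, variational or trajectory estimation problem with horizon $T$ is discretized by an explicit one-step method. They are nonconvex in general, and on a fine mesh they have too many variables for the dense Moment-SOS relaxations \cite{Las01}.

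Problem \eqref{eq:P} has correlative sparsity along a chain of blocks. At a fixed order $d$, its correlatively sparse sum-of-squares (CS-SOS) relaxation \cite{Las06,WKKM} has size linear in $s$, and such relaxations work well in trajectory optimization \cite{Kang}. Their cost is determined by how fast $d$ must grow with $s$ and with the accuracy. The error bounds of Korda, Magron and R\'ios-Zertuche \cite{KMR} are polynomial in $1/d$, with exponents that deteriorate with the block size and constants that grow with $s$. The sharp general rates for dense relaxations are also polynomial \cite{BGH,ZG}. Nie, Qu, Tang and Zhang \cite{NQTZ} characterized the tightness of CS-SOS relaxations and proved it under additional conditions, such as convexity or finiteness of the constraining sets.

In the dense setting, adding the Karush--Kuhn--Tucker (KKT) conditions gives finite convergence even for degenerate problems; see \cite{NDS} and Nie's Lagrange multiplier expressions (LMEs) \cite{Nie19}. Qu and Tang \cite{QT} showed how to add these conditions without losing sparsity, by attaching auxiliary variables to the overlaps of the blocks. They proved that the resulting CS-LME relaxation is at least as tight as the CS-SOS relaxation, and deduced asymptotic convergence. Their experiments suggest much more. Low orders gave nearly exact values, and in one family of chain problems the same order sufficed for every number of blocks tried. They asked whether finite convergence is guaranteed.

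We determine how the order required by the CS-LME relaxation of \eqref{eq:P} depends on the number of blocks and the horizon, and we show that it is subpolynomial in the accuracy. The hypotheses are that the data are bounded, the steps are small, and the Hamiltonian is strongly convex in the control. The results are the following.
\begin{itemize}
\item For every $r$, the error is at most $d^{-r}$ once $d\ge\max\{d_r,e^{KT}\}$. The constants $d_r$ and $K$ depend neither on $s$ nor on the particular instance. No second order condition or uniqueness of minimizers is assumed. With terminal constraints, the error is measured against the problem in which the endpoint constraints may be violated by $d^{-r}$ (Theorem~\ref{th:main} and Corollary~\ref{co:main}).
\item The continuous-time counterpart of the CS-LME relaxation adds Pontryagin's equations to the occupation measure hierarchy of \cite{LHPT}. It also converges faster than every power of $d$ (Theorem~\ref{th:cont}). The rates proved for the usual hierarchy are doubly logarithmic \cite{KHJ} or polynomial \cite{STL}, in a setting that also allows state and control constraints.
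\item Finite convergence of CS-LME relaxations can fail, already with two blocks. In addition, relaxations without the KKT conditions converge only polynomially on \eqref{eq:P}, the exponential dependence on $T$ is necessary, and the uniform rate is lost if bounds on the controls are allowed (Section~\ref{sc:ex}).
\end{itemize}
To our knowledge, this is the first superpolynomial rate for a sparse Moment-SOS hierarchy on a nonconvex class that is free of both the number of blocks and any condition number.

The proof moves all moment information to the first block, where the problem becomes the minimization of a smooth function of $2k$ variables over its critical points. On small balls we replace this function by a Taylor polynomial. The gradient of that polynomial is only small, so we need a certificate that tolerates approximate optimality conditions (Theorem~\ref{th:grad}). Several ingredients come from earlier work. Truncated smooth sums of squares were used by Bach and Rudi \cite{BR} to obtain fast rates at nondegenerate minimizers. The use of Taylor polynomials to bound near-critical values is due to Yomdin \cite{Yom}. Gradient inequalities appear in the certificates of Schweighofer \cite{Sch}. We remove denominators by the geometric series argument of Berr and W\"ormann \cite{BW}. Lemma~\ref{le:size} is a variant of a result of Zhao and Gan \cite[Section~4]{ZG}.

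Section~\ref{sc:pre} sets up the relaxation. Section~\ref{sc:cert} proves the algebraic certificate, and Section~\ref{sc:conv} proves the convergence theorems. The lower bounds are in Section~\ref{sc:ex}, and open questions are in Section~\ref{sc:end}. Appendix~\ref{sc:app} solves the equations of one block.

\section{Preliminaries}\label{sc:pre}
\subsection{Notation}
We write $[s]:=\{1,\dots,s\}$, $|\cdot|$ for the Euclidean norm, and $Q_t$ for the cube $[-t,t]^n$ of the appropriate dimension. For a tuple $h$, the columns of $\nabla h$ are the gradients of its entries. The cone $\IQ(h,g)_{2d}$ consists of all sums $\sigma_0+\sum_j\sigma_jg_j+\sum_jq_jh_j$ in which the $\sigma_j$ are sums of squares (SOS), the $q_j$ are polynomials, and each term has degree at most $2d$. When $h$ is empty we write $\Qmod(g)_{2d}$.

For monomials in $\xi=(\xi_1,\dots,\xi_n)$ we have
\begin{equation}\label{eq:mono}
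1\pm\xi^\alpha\in\Qmod(1-\xi_1^2,\dots,1-\xi_n^2)_{2l}\subseteq\Qmod(1-|\xi|^2)_{2l}\qquad(|\alpha|\le 2l).
\end{equation}
To see this, split $\xi^\alpha=ab$ into monomials of degree at most $l$. Then use $2(1\pm ab)=(a\pm b)^2+(1-a^2)+(1-b^2)$ and, repeatedly, $1-v^2w^2=(1-v^2)+v^2(1-w^2)$.

We use standard facts on semialgebraic sets \cite{BCR,vdD}: the Tarski--Seidenberg theorem, the \L ojasiewicz inequality, polynomial growth of semialgebraic functions of one variable, and semialgebraic choice and piecewise monotonicity, uniformly in families.

\subsection{Optimality conditions and CS-LMEs}
As in \cite{Nie19,QT}, we suppose that $h^-$ and $h^+$ are each nonsingular. That is, there are polynomial matrices $L^\pm,D^\pm$ with
\begin{equation}\label{eq:nons}
L^\pm\nabla h^\pm+D^\pm\operatorname{diag}(h^\pm)=I.
\end{equation}
Block $0$ of \eqref{eq:P} has the variables $y_0$, block $i\in[s]$ has $(y_{i-1},u_i,y_i)$, and block $s+1$ has $y_s$. It is convenient not to merge the end blocks into their neighbors.

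The construction of \cite[Section~3]{QT} attaches a vector $\nu_i\in\R^k$ to the shared state $y_i$. It adds $\nu_i$ to the gradient of block $i$ and subtracts it from that of block $i+1$. The multiplier of the $i$th dynamic equation is then $\nu_i$ itself, so $\nu_i$ is the costate. Put $z_i:=(y_i,\nu_i)$ and
\[
H_i(y,u,\nu):=\ell_i(y,u)+\nu^\top F_i(y,u),\qquad P_i:=(F_i,\,-\nabla_yH_i).
\]
In the CS-LME reformulation, block $i\in[s]$ has the variables $(z_{i-1},u_i,z_i)$ and the equations $\phi^{(i)}=0$, where
\begin{equation}\label{eq:phi}
\phi^{(i)}:=\big(z_i-z_{i-1}-\tau_iP_i(y_{i-1},u_i,\nu_i),\ \ \nabla_uH_i(y_{i-1},u_i,\nu_i)\big).
\end{equation}
For $z=(y,\nu)$, the LMEs and the equations of the end blocks are
\begin{equation}\label{eq:ends}
p^\pm(z):=L^\pm(y)\big(\nabla f^\pm(y)\mp\nu\big),\qquad
\phi^\pm(z):=\big(\nabla f^\pm(y)\mp\nu-\nabla h^\pm(y)\,p^\pm(z),\ \ h^\pm(y)\big).
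\end{equation}
Thus $\phi^{(0)}:=\phi^-(z_0)$ and $\phi^{(s+1)}:=\phi^+(z_s)$. A point is a KKT point of \eqref{eq:P} exactly when all these equations hold for some $\nu_0,\dots,\nu_s$.

\subsection{The CS-LME relaxation and its dual}
Fix $R\ge1$. Let $\psi^{(i)}$ consist of the polynomials $R^2-w^2$, where $w$ runs over the scalar variables of block $i$, costates included. The CS-LME relaxation of order $d$ is
\begin{equation}\label{eq:relax}
\left\{\begin{array}{lll}
\vartheta_d:=&\sup&\gamma\\
&\ \mathrm{s.t.}&f-\gamma\in\mathcal C_d:=\displaystyle\sum_{i=0}^{s+1}\IQ\big(\phi^{(i)},\psi^{(i)}\big)_{2d},
\end{array}\right.
\end{equation}
where the $i$th cone is formed in the variables of block $i$, and $2d$ is at least the degree of all the polynomials involved. We call $R$ \emph{valid} if some minimizer of \eqref{eq:P} is a KKT point that lies in $Q_R$ together with its costates. In that case $\vartheta_d\le f_{\min}$.

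Let $\mathcal V_d$ be the span of the polynomials of degree at most $2d$ that involve a single block. A linear functional $\Lambda$ on $\mathcal V_d$ is \emph{feasible} if $\Lambda(1)=1$ and $\Lambda\ge0$ on $\mathcal C_d$.

\begin{lemma}\label{le:dual}
Every feasible $\Lambda$ satisfies $\Lambda(f)\ge\vartheta_d$. If $\vartheta_d<+\infty$, equality holds for some feasible $\Lambda$.
\end{lemma}
\begin{proof}
The inequality is immediate. By \eqref{eq:mono}, the constant $1$ is an interior point of $\mathcal C_d$ in $\mathcal V_d$, so $\vartheta_d>-\infty$. If $\vartheta_d$ is finite, then $f-\vartheta_d$ is a boundary point. A nonzero supporting functional at this point is positive at $1$ and can be normalized.
\end{proof}

Our hypothesis on the data involves one further constant $M$.
\begin{assumption}\label{as:1}
The dimensions $k,m$ and the lengths of $h^\pm$ are at most $M$. The degrees and the absolute values of the coefficients of $f^\pm,h^\pm,L^\pm,D^\pm,\ell_i,F_i$ are at most $M$. Moreover, $\nabla_u^2H_i\succeq M^{-1}I$ on $Q_R$ for all $i\in[s]$.
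\end{assumption}
\begin{remark}
The last condition is a strengthened Legendre condition. It holds, for example, when each $F_i$ is affine in $u$ and $\nabla^2_u\ell_i\succeq M^{-1}I$. It requires no convexity in the state and no controllability. The data of different blocks need not be related. An endpoint inequality $g\ge0$ can be written as $g=w^2$ with a new constant state $w$.
\end{remark}

\section{SOS certificates from approximate optimality conditions}\label{sc:cert}
In this section $\xi\in\R^n$ and $g_1:=1-|\xi|^2$. The \emph{size} of a polynomial is the largest absolute value of its coefficients.

\subsection{The size of infeasibility certificates}
Suppose finitely many polynomials are nowhere simultaneously nonnegative on $\R^n$. The Positivstellensatz says that $-1$ is then a combination of their products with SOS multipliers. The degrees of the multipliers can be bounded in terms of $n$ and the number and degrees of the polynomials alone \cite[Theorem~1.4.2]{LPR}. We also need a bound on their sizes. The argument is the one used in \cite[Section~4]{ZG}.

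\begin{lemma}\label{le:size}
For all $n,l$ there is $A$ with the following property. Let $0<\mu\le\frac12$, and let $a,b$ have degree at most $l$ and size at most $1$. If $\min\{a,b\}\le-\mu$ on the unit ball, then
\begin{equation}\label{eq:psatz}
-1=\sum_{\epsilon\in\{0,1\}^3}\sigma_\epsilon\,g_1^{\epsilon_1}a^{\epsilon_2}b^{\epsilon_3}
\end{equation}
with SOS polynomials $\sigma_\epsilon$ of degree at most $A$ and size at most $\mu^{-A}$.
\end{lemma}
\begin{proof}
For fixed $\mu$, the admissible pairs $(a,b)$ form a compact set $\Pi_\mu$. Each has a certificate \eqref{eq:psatz} with multipliers of degree at most $2l_1$, where $l_1$ depends only on $n,l$. Put $l_2:=l_1+l+1$.

Keep the multipliers and perturb $(a,b)$ slightly. The right side of \eqref{eq:psatz} becomes $-1+v$, where $\deg v\le2l_2$ and the absolute values of the coefficients of $v$ sum to at most $\frac12$. Add the representation of $\frac12-v$ given by \eqref{eq:mono}, and multiply by $2$. This gives certificates of degree at most $2l_2$ and bounded size for all nearby pairs.

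Let $\beta(\mu)$ be the supremum over $\Pi_\mu$ of the infimal size of a certificate of degree at most $2l_2$. By compactness, $\beta(\mu)$ is finite. The function $\beta$ is nonincreasing, and it is semialgebraic by the Tarski--Seidenberg theorem. Hence $\beta(\mu)<\mu^{-A}$ on $(0,\frac12]$ for some $A\ge 2l_2$.
\end{proof}

\subsection{An approximate gradient certificate}
In the next theorem there is no denominator, and the degree does not depend on the tolerance $\eta$.

\begin{theorem}\label{th:grad}
For all $n,q,N_0$ there is $A$ with the following property. Let $0<\eta\le\frac12$. Let $p$ be a polynomial, and let $e$ be a tuple of at most $N_0$ polynomials that includes the entries of $\nabla p$. Suppose they all have degree at most $q$ and size at most $1/\eta$, and that
\[
p\ge0\quad\text{on}\quad S:=\{\xi:\ |\xi|\le1,\ |e(\xi)|\le2\eta\}.
\]
Then, with $g_2:=\eta^2-|e|^2$,
\begin{equation}\label{eq:cert}
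p+A\sqrt\eta=\sigma_0+\sigma_1g_1+\sigma_2g_2+\sigma_3g_1g_2
\end{equation}
for SOS polynomials $\sigma_j$ of degree at most $A$ and size at most $\eta^{-A}$.
\end{theorem}
\begin{proof}
Constants in this proof depend only on $n,q,N_0$. Call a polynomial \emph{controlled} if its degree is at most a constant and its size is at most a constant power of $1/\eta$. Write $v\in\mathcal T$ if $v$ equals the right side of \eqref{eq:cert} with controlled SOS multipliers. The set $S$ may be empty.

\emph{Step 1: the values of $p$ on $S$.} The sets $S$ form a semialgebraic family, parametrized by $\eta$ and the coefficients. Choose a semialgebraic map $\zeta:p(S)\to S$ with $p(\zeta(t))=t$, uniformly in this family. Then $p(S)$ is a union of a bounded number of points and of open intervals on which $\zeta$ is $C^1$ with monotone coordinates. On such an interval,
\[
1=\nabla p(\zeta)^\top\zeta'\le2\eta\sum\nolimits_j|\zeta_j'|.
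\]
Integration shows that its length is at most $4n\eta$.

Put $c_1:=0$. As long as the compact set $p(S)\cap[c_j+\eta,\infty)$ is nonempty, let $c_{j+1}$ be its least element. This process stops at some $c_N$, and $N$ is bounded by a constant.

\emph{Step 2: a univariate polynomial.} Since $c_j\ge\eta$ for $j\ge2$, the polynomial
\[
W(t):=\frac t\eta\prod_{j=2}^N\Big(1-\frac t{c_j}\Big)^{2^{j-2}}
\]
is controlled. For $t\le0$ we have $-t\le\eta|W(t)|$.

Now let $t\in p(S)$, and let $j$ be the largest index with $c_j\le t$. Then $t<c_j+\eta$, and the factors with index above $j$ lie in $[0,1]$. If $j=1$, this gives $|W(t)|\le1$. If $j\ge2$, then $|1-t/c_j|\le\eta/c_j$. The numbers $t/\eta$ and $|1-t/c_l|$ for $2\le l<j$ are at most $2c_j/\eta$, and their exponents sum to $2^{j-2}$. Hence $|W(t)|\le2^{2^{j-2}}$.

So there is a constant $C\ge1$ such that $w:=W(p)/C$ satisfies $|w|\le\frac12$ on $S$.

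\emph{Step 3: a bound on a high power of $w$.} At each point of the unit ball, either $g_2\le-3\eta^2$ or $w^2-1\le-\frac34$. Multiply $g_2$ and $w^2-1$ by a constant power of $\eta$ and apply Lemma~\ref{le:size}. We obtain $t_0,t_1\in\mathcal T$ with
\[
t_1(1-w^2)=1+t_0.
\]
By \eqref{eq:mono}, there is a constant integer $l\ge1$ with $\eta^{-l}-t_1\in\mathcal T$. Multiplying the last identity by $1+w^2+\dots+w^{2l}$ gives
\[
t_1-w^{2l}=t_1w^{2l+2}+t_0\sum_{j=0}^{l}w^{2j}+\sum_{j=0}^{l-1}w^{2j}\in\mathcal T.
\]
Therefore $\eta^{-l}-w^{2l}\in\mathcal T$.

\emph{Step 4: conclusion.} Every real $x$ satisfies $|x|\le\eta^{-1/2}+\eta^{l-1/2}x^{2l}$. By Step~2, the univariate polynomial
\[
t+C\sqrt\eta+C\eta^{l+1/2}\big(W(t)/C\big)^{2l}
\]
is thus nonnegative on $\R$, so it is SOS. Substituting $t=p$ gives a controlled SOS polynomial. Adding $C\eta^{l+1/2}(\eta^{-l}-w^{2l})$ to it, we get $p+2C\sqrt\eta\in\mathcal T$.
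\end{proof}

\section{Convergence of the CS-LME relaxation}\label{sc:conv}
\subsection{The convergence rate}
For $\delta\ge0$, let $f_{\min}(\delta)$ be the infimum of $f$ over the points $(y,u)\in Q_{R+1}$ that satisfy the dynamic equations of \eqref{eq:P} exactly and have $|h^-(y_0)|\le\delta$ and $|h^+(y_s)|\le\delta$. It is $+\infty$ if there is no such point.

\begin{theorem}\label{th:main}
For all $M,R$ there are positive constants $\tau_0$, $K$ and $d_1,d_2,\dots$ with the following property. Suppose Assumption~\ref{as:1} holds and $\tau_i\le\tau_0$ for all $i$. Then, for every $s$ and every integer $r\ge1$,
\[
\vartheta_d\ \ge\ f_{\min}(d^{-r})-d^{-r}\qquad\text{whenever}\quad d\ge\max\{d_r,\,e^{KT}\}.
\]
\end{theorem}

\begin{corollary}\label{co:main}
Suppose in addition that $R$ is valid and $h^+$ is empty. Then, for larger constants $d_r$ that still depend only on $M,R,r$,
\[
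0\le f_{\min}-\vartheta_d\le d^{-r}\qquad\text{whenever}\quad d\ge\max\{d_r,\,e^{KT}\}.
\]
For nonempty $h^+$, the same holds if $f_{\min}(\delta)\ge f_{\min}-C_0\delta^{a}$ for all $\delta\le1$ and some $C_0,a>0$. In that case $d_r$ also depends on $C_0$ and $a$.
\end{corollary}
\begin{proof}
The second claim is immediate from the theorem. For the first, take a point admissible for $f_{\min}(\delta)$ with $\delta$ small. By \eqref{eq:nons}, $\nabla h^-(y_0)$ has a bounded left inverse. Newton's method therefore gives a zero of $h^-$ within distance $C\delta$ of $y_0$. Apply the same controls from this initial state. By Gr\"onwall's inequality, the states move by at most $C\delta e^{CT}$, provided this number is at most $1$. Since $e^{KT}\le d$, there is a constant $C'$ such that $f_{\min}(\delta)\ge f_{\min}-\delta d^{C'}$ for $\delta\le d^{-C'}$. Now apply the theorem with an exponent larger than $r+C'+1$.
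\end{proof}

\begin{remark}
Each single instance satisfies the error bound in Corollary~\ref{co:main} for some $C_0,a$, by the \L ojasiewicz inequality. So for valid $R$, the convergence $\vartheta_d\to f_{\min}$ is superpolynomial with terminal constraints too.
\end{remark}

\begin{remark}
Relaxation \eqref{eq:relax} has $O(s)$ semidefinite constraints, each of order at most $\binom{4k+m+d}{d}$. In the setting of Corollary~\ref{co:main}, accuracy $\varepsilon$ is reached once $d\ge\max\{d_r,e^{KT},\varepsilon^{-1/r}\}$. For fixed $M,R,T$, the semidefinite program thus has size $s\,\varepsilon^{-o(1)}$, whatever the dimensions and degrees are.
\end{remark}

We now prove Theorem~\ref{th:main}. We may assume $\vartheta_d<+\infty$, and we fix a feasible $\Lambda$ with $\Lambda(f)=\vartheta_d$. A \emph{constant} may depend on $M,R,r$, on orders of differentiation and on decay exponents. It never depends on $d$, $s$, the step sizes, the instance, $\Lambda$, or the index of a block or a ball. The constants $\tau_0$ and $K$ will depend only on $M,R$. We always assume that $d$ exceeds a suitable constant.

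\subsection{Moments of smooth functions}
A quantity is \emph{negligible} if, for every $j$, its absolute value is at most $C_jd^{-j}$ with a constant $C_j$. We write $a\approx b$ if $a-b$ is negligible, and $a\gtrsim b$ if the negative part of $a-b$ is negligible.

Consider a block with $n$ variables. A smooth function $G$ on its cube $Q_R$, possibly depending on $d$, is \emph{tame} if there are constants $A$ and $C_\alpha$ with
\[
|\partial^\alpha G|\le C_\alpha\,d^{A+|\alpha|/2}\quad\text{on }Q_R,\quad\text{for all }\alpha.
\]
Sums and products of tame functions are tame. Expand $G$ in the tensor Chebyshev polynomials $\mathsf T_\alpha$ of $Q_R$. Let $\pi G$ be the sum of the terms with $\max_j\alpha_j\le d^{3/4}$, and define
\[
\E(G):=\Lambda(\pi G).
\]
The map $\E$ is linear and agrees with $\Lambda$ on polynomials of bounded degree. If $G$ depends only on $z_i$, then $\E(G)$ is the same in blocks $i$ and $i+1$.

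We call a tame $G$ \emph{null} on a block if $\E(GG')\approx0$ for every tame $G'$ on that block. A combination of boundedly many null functions with tame coefficients is null.

\begin{lemma}\label{le:calc}
Let $G$ be tame on block $i$.
\begin{enumerate}
\item[(i)] Each derivative of $G-\pi G$, of any fixed order, has negligible supremum on $Q_R$.
\item[(ii)] If $v$ is a polynomial of degree at most $d$ and $\sup_{Q_R}|v-G|$ is negligible, then $\Lambda(v)\approx\E(G)$.
\item[(iii)] We have $\E(G^2)\gtrsim0$, and the entries of $\phi^{(i)}$ are null.
\item[(iv)] If $\E(G^2)\approx0$, then $G$ is null.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Substitute $R\cos x_j$ for the $j$th variable and integrate by parts. For $\alpha\ne0$ and every $j$, the coefficient of $\mathsf T_\alpha$ in $G$ is at most $C_jd^{A+j/2}|\alpha|^{-j}$. By Markov's inequality, the derivatives of order $l$ of $\mathsf T_\alpha$ are at most $|\alpha|^{2l}$. The omitted indices have $|\alpha|>d^{3/4}$. For $j>2l+n$ they therefore contribute at most a constant times $d^{A+j/2-3(j-2l-n)/4}$. As $j$ is arbitrary, this is negligible.

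(ii) For a univariate Chebyshev polynomial, $1-\mathsf T_j^2$ is $R^2-w^2$ times a square. As in \eqref{eq:mono}, it follows that $1-\mathsf T_\alpha^2\in\Qmod(\psi^{(i)})_{2d}$ for $|\alpha|\le d$. Hence $\Lambda(\mathsf T_\alpha)^2\le\Lambda(\mathsf T_\alpha^2)\le1$, and
\begin{equation}\label{eq:bound}
|\Lambda(v)|\le2^n(d+1)^n\sup\nolimits_{Q_R}|v|\qquad(\deg v\le d).
\end{equation}
Apply this to $v-\pi G$ and use (i).

(iii) Let $\phi$ be an entry of $\phi^{(i)}$. The polynomials $(\pi G)^2$ and $\phi\,\pi G$ have degree at most $d$. They differ negligibly from $G^2$ and $\phi G$. Now use (ii) and the feasibility of $\Lambda$.

(iv) Let $G'$ be tame and fix $j$. Applying (iii) to $d^jG\pm d^{-j}G'$ gives
\[
d^{2j}\E(G^2)+d^{-2j}\E(G'^2)\gtrsim2|\E(GG')|.
\]
The first term is negligible. By \eqref{eq:bound}, $\E(G'^2)$ is at most a power of $d$ that does not depend on $j$. Since $j$ is arbitrary, $\E(GG')\approx0$.
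\end{proof}

\subsection{Transport of moments along the chain}
The equations \eqref{eq:phi} determine $(u_i,z_i)$ from $z_{i-1}$. The next lemma extends this rule to all of $\R^{2k}$. It is proved in Appendix~\ref{sc:app}. We write $(z,u,z')$ for the variables of block $i$, with $z=(y,\nu)$ and $z'=(y',\nu')$. A smooth map is \emph{regular} if it and each of its derivatives are bounded by constants.

\begin{lemma}\label{le:step}
There are $\theta\in(0,1]$ and $\tau_0>0$, depending only on $M,R$, such that the following holds when $\tau_i\le\tau_0$. There are regular maps $U_i:\R^{2k}\to\R^m$ and $X_i:\R^{2k}\to\R^{2k}$ which, with $\Phi_i(z):=z+\tau_iX_i(z)$, have these properties.
\begin{enumerate}
\item[(a)] If $(z,U_i(z),\Phi_i(z))\in Q_{R+\theta}$, then $\phi^{(i)}$ vanishes at this point.
\item[(b)] On $Q_R$, the entries of $u-U_i(z)$, $z'-\Phi_i(z)$ and $P_i(y,u,\nu')-X_i(z)$ are combinations of the entries of $\phi^{(i)}$ with regular coefficients. In particular, they are null.
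\end{enumerate}
\end{lemma}

We use (b) together with the identity
\begin{equation}\label{eq:had}
G(x')-G(x)=(x'-x)^\top D_G(x,x'),\qquad D_G(x,x'):=\int_0^1\nabla G\big(x+t(x'-x)\big)\,\dd t.
\end{equation}
Suppose the derivatives of $G$ obey tame bounds on the whole space. Then \eqref{eq:had} shows that replacing $u$ by $U_i(z)$, or $z'$ by $\Phi_i(z)$, inside $G$ changes it by a null function.

Let $\kappa\ge1$ be a common Lipschitz constant of the $X_i$, and set $K:=4\kappa$. From now on $d\ge e^{KT}$, and in particular $T\le\log d$. For $0\le i\le j\le s$, put $\Phi_{j,i}:=\Phi_j\circ\dots\circ\Phi_{i+1}$, so that $\Phi_{i,i}$ is the identity.

\begin{lemma}\label{le:flow}
For $\alpha\ne0$ we have $|\partial^\alpha\Phi_{j,i}|\le C_\alpha d^{|\alpha|/4}$ on $\R^{2k}$. If $G$ is regular, then $G\circ\Phi_{j,i}$ satisfies bounds of the same form for all $\alpha$.
\end{lemma}
\begin{proof}
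Fix $i$, and let $t_j:=\tau_{i+1}+\dots+\tau_j$. Let $a_l(j)$ be the supremum of the norm of the $l$th derivative of $\Phi_{j,i}$. We show by induction on $l$ that $a_l(j)\le C_le^{l\kappa t_j}$. This is clear for $l=1$. For $l\ge2$ we have $a_l(i)=0$, and the chain rule and the induction hypothesis give
\[
a_l(j)\le(1+\kappa\tau_j)\,a_l(j-1)+C_l\tau_je^{l\kappa t_{j-1}}.
\]
Hence $a_l(j)\le C_le^{\kappa t_j}\int_0^{t_j}e^{(l-1)\kappa t}\,\dd t\le C_le^{l\kappa t_j}$. The first claim follows from $e^{\kappa T}\le d^{1/4}$, and the second from the chain rule.
\end{proof}

\begin{lemma}\label{le:transport}
If $G$ is regular on $\R^{2k}$, then $\E\big(G(z_j)\big)\approx\E\big(G(\Phi_{j,0}(z_0))\big)$ for $0\le j\le s$.
\end{lemma}
\begin{proof}
Let $1\le i\le j$ and $g:=G\circ\Phi_{j,i}$. We work in block $i$. Apply \eqref{eq:had} to the polynomial $\pi g$ and use the first equation in \eqref{eq:phi}. This gives the exact identity
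\[
\E\big(g(z')\big)-\E\big(g(z)\big)=\tau_i\,\Lambda\big(P_i^\top D_{\pi g}(z,z')\big).
\]
The cube is convex, so Lemma~\ref{le:calc}(i) shows that $D_{\pi g}-D_g$ is negligible on it. By Lemma~\ref{le:calc}(ii) and Lemma~\ref{le:step}(b),
\[
\Lambda\big(P_i^\top D_{\pi g}(z,z')\big)\approx\E\big(P_i^\top D_g(z,z')\big)\approx\E\big(X_i(z)^\top D_g(z,\Phi_i(z))\big).
\]
Also $\tau_iX_i(z)^\top D_g(z,\Phi_i(z))=g(\Phi_i(z))-g(z)$. Therefore
\[
\E\big(G(\Phi_{j,i}(z_i))\big)-\E\big(G(\Phi_{j,i-1}(z_{i-1}))\big)
\]
is $\tau_i$ times a negligible quantity, uniformly in $i$. Sum over $i$ and use $\sum_i\tau_i\le\log d$.
\end{proof}

This lemma is the reason the number of blocks plays no role. We truncate afresh in each block, so degrees do not accumulate, and the error in a block is proportional to its step size.

\subsection{Proof of Theorem~\ref{th:main}}\label{sc:proof}
Fix a regular function $\varsigma:\R\to[-R-3\theta,R+3\theta]$ that is the identity on $[-R-\theta,R+\theta]$. For a polynomial $v$, let $\tilde v$ be obtained by applying $\varsigma$ to each argument. Then $\tilde v$ is regular and equals $v$ on $Q_{R+\theta}$.

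\emph{Step 1: reduction to block $0$.} Define the following functions of $z=(y,\nu)\in\R^{2k}$:
\[
\hat z_i=(\hat y_i,\hat\nu_i):=\Phi_{i,0}(z),\qquad\hat u_i:=U_i(\hat z_{i-1}),\qquad w_i:=(\hat z_{i-1},\hat u_i,\hat z_i).
\]
Let $g^\pm:=f^\pm-(p^\pm)^\top h^\pm$ be the Lagrangians of the end blocks, with the LMEs as multipliers. Put
\[
J(z):=\tilde g^-(z)+\sum_{i=1}^s\tau_i\,\tilde\ell_i(\hat y_{i-1},\hat u_i)+\tilde g^+(\hat z_s),\qquad
\Psi(z):=\big(\tilde\phi^-(z),\ \tilde\phi^+(\hat z_s)\big).
\]
By Lemma~\ref{le:flow},
\begin{equation}\label{eq:slow}
|\partial^\alpha J|+|\partial^\alpha\Psi|\le C_\alpha\,d^{|\alpha|/4}\log d\quad\text{on }\R^{2k}.
\end{equation}
We regard $J$ and $\Psi$ as functions on block $0$.

We have $\Lambda(f^\pm)=\Lambda(g^\pm)$ on the end blocks. Lemma~\ref{le:step}(b) gives $\Lambda(\ell_i)\approx\E\big(\tilde\ell_i(y_{i-1},U_i(z_{i-1}))\big)$. Applying Lemma~\ref{le:transport} to each term, we obtain
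\begin{equation}\label{eq:value}
\vartheta_d=\Lambda(f)\approx\E(J).
\end{equation}
Next apply Lemma~\ref{le:transport} to the squares of the entries of $\tilde\phi^+$. Together with Lemma~\ref{le:calc}(iii) and (iv), this shows that all entries of $\Psi$ are null on block $0$.

Fix a regular function $\omega$ on $\R^{4k+m}$ that is $0$ on $Q_R$ and $1$ outside $Q_{R+\theta/3}$. By Lemma~\ref{le:step}(b), the function $\omega(z,U_i(z),\Phi_i(z))$ is null on block $i$. Transporting its square in the same way shows that $\omega(w_i)$ is null on block $0$.

\emph{Step 2: localization.} Fix a lattice in $\R^{2k}$ and a smooth function $\chi$, supported in $\{|\xi|\le\frac12\}$, such that $\sum_a\chi(\xi-a)^2=1$ when $a$ runs over the lattice. Put
\[
\rho:=d^{-1/2},\qquad\chi_a(z):=\chi(z/\rho-a),\qquad B_a:=\{\rho(a+\xi):|\xi|\le1\}.
\]
The $\chi_a$ are tame, and only $O(d^k)$ of them are nonzero on $Q_R$. By Lemma~\ref{le:flow}, each $w_i$ varies by at most $Cd^{-1/4}<\theta/3$ on $B_a$.

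Call $a$ \emph{good} if $w_i(\rho a)\in Q_{R+2\theta/3}$ for all $i\in[s]$. If $a$ is not good, then $\omega(w_i)=1$ on $B_a$ for some $i$. In that case $\chi_a=\chi_a\,\omega(w_i)$ is null.

If $a$ is good, then every $w_i$ maps $B_a$ into the interior of $Q_{R+\theta}$. So the tildes can be dropped on $B_a$, and $\phi^{(i)}(w_i)=0$ there by Lemma~\ref{le:step}(a). Taking differentials with respect to $z$, we find
\[
\tau_i\,\dd\ell_i+\hat\nu_i^\top\dd\hat y_i
=(\hat\nu_i+\tau_i\nabla_yH_i)^\top\dd\hat y_{i-1}+\tau_i(\nabla_uH_i)^\top\dd\hat u_i
=\hat\nu_{i-1}^\top\dd\hat y_{i-1}.
\]
The sum over $i$ telescopes. With the terminal data evaluated at $\hat z_s$, we get
\begin{equation}\label{eq:dJ}
\begin{aligned}
\dd J={}&(\nabla f^-+\nu-\nabla h^-p^-)^\top\dd y-(h^-)^\top\dd p^-\\
&+(\nabla f^+-\hat\nu_s-\nabla h^+p^+)^\top\dd\hat y_s-(h^+)^\top\dd p^+.
\end{aligned}
\end{equation}
Thus the entries of $\chi_a\nabla J$ are combinations of the entries of $\Psi$ with tame coefficients. Hence they are null.

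\emph{Step 3: a certificate on each good ball.} Set
\[
q:=8r+8,\qquad\eta:=d^{-q/4},\qquad\gamma:=\min\{f_{\min}(3\eta),\ \vartheta_d+1\}.
\]
Since $|\Lambda(\mathsf T_\alpha)|\le1$, we have $|\vartheta_d|\le C(1+T)$. Also $f\ge-C(1+T)$ on $Q_{R+1}$. So $|\gamma|\le C\log d$.

Let $a$ be good, and use the coordinate $\xi=z/\rho-a$ on $B_a$. Let $J_q$ and $\Psi_q$ be the Taylor polynomials of degree $q$ of $J$ and $\Psi$ at $\xi=0$. Put
\[
e:=(\nabla_\xi J_q,\Psi_q),\qquad\bar e:=(\nabla_\xi J,\Psi).
\]
By \eqref{eq:slow}, the $\xi$-derivatives of order $l$ of $J$ and $\Psi$ are at most $C_ld^{-l/4}\log d$. Taylor's theorem then gives, for all $\alpha$ and $|\xi|\le1$,
\begin{equation}\label{eq:rem}
|\partial_\xi^\alpha(J-J_q)|+|\partial_\xi^\alpha(\bar e-e)|\le C_\alpha\,\eta\,d^{-1/4}\log d.
\end{equation}
In particular, $|J-J_q|\le\eta/2$ and $|\bar e-e|\le\eta/2$.

Suppose $|\xi|\le1$ and $|e(\xi)|\le2\eta$. Then $|\Psi|\le3\eta$, so the trajectory $(\hat y_i,\hat u_i)_i$ is admissible for $f_{\min}(3\eta)$. Its cost differs from $J$ by the terms $(p^\pm)^\top h^\pm$, which are $O(\eta)$. Hence $J_q(\xi)-\gamma+C_1\eta\ge0$ for a constant $C_1$. The polynomials $J_q-\gamma+C_1\eta$ and $e$ have size $O(\log d)$, which is at most $1/\eta$. So Theorem~\ref{th:grad} applies, and it yields
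\begin{equation}\label{eq:local}
J-\gamma+\delta_d=(\eta+J-J_q)+\sigma_0+\sigma_1g_1+\sigma_2g_2+\sigma_3g_1g_2,\qquad\delta_d:=(C_1+1)\eta+A\sqrt\eta.
\end{equation}

Multiply \eqref{eq:local} by $\chi_a^2$, and put $\bar g_2:=\eta^2-|\bar e-e|^2$. We have $g_2-\bar g_2=\bar e^\top(\bar e-2e)$, and the entries of $\chi_a\bar e$ are null by Steps 1 and 2. So replacing $g_2$ by $\bar g_2$ changes the right side by a null function.

On the support of $\chi_a$, the three functions $g_1$, $\bar g_2/\eta^2$ and $1+(J-J_q)/\eta$ are at least $\frac12$. By \eqref{eq:rem}, they have bounded $\xi$-derivatives, and so do their square roots. Each $\sigma_j$ is a sum of boundedly many squares of polynomials of bounded degree. These polynomials have size at most a constant power of $d$, because their squares are pointwise at most $\sigma_j$. Finally, a derivative in $z$ is $d^{1/2}$ times a derivative in $\xi$.

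After the replacement, the right side is therefore a sum of boundedly many squares of tame functions. Lemma~\ref{le:calc}(iii) gives
\begin{equation}\label{eq:localineq}
\E\big(\chi_a^2\,(J-\gamma+\delta_d)\big)\gtrsim0.
\end{equation}

\emph{Step 4: summation.} Inequality \eqref{eq:localineq} also holds when $a$ is not good, since $\chi_a^2$ is then null. Sum over the $O(d^k)$ relevant indices and use \eqref{eq:value}. This gives $\vartheta_d\gtrsim\gamma-\delta_d$. Since $\sqrt\eta=d^{-r-1}$, we have $\vartheta_d\ge\gamma-d^{-r}$ as soon as $d$ exceeds a constant $d_r$. In particular, $\gamma\ne\vartheta_d+1$. Hence $\gamma=f_{\min}(3\eta)\ge f_{\min}(d^{-r})$, which proves the theorem.\qed

\subsection{Continuous time}
Let $\ell$ and $F$ be polynomials in $(t,y,u)$. Consider, over bounded measurable controls, the problem
\begin{equation}\label{eq:Pc}
\left\{\begin{array}{ll}
\min&f^-(y(0))+\displaystyle\int_0^T\ell(t,y,u)\,\dd t+f^+(y(T))\\[4pt]
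\ \mathrm{s.t.}&\dot y=F(t,y,u),\quad h^-(y(0))=0,\quad h^+(y(T))=0.
\end{array}\right.
\end{equation}
Define $H$, $P$, $\phi^\pm$, $f_{\min}$ and $f_{\min}(\delta)$ as before, and put $\mathcal DV:=\partial_tV+P^\top\nabla_zV$. Let $\psi$ denote the box constraints on the variables among $z,u$ that are present. The counterpart of \eqref{eq:relax} is
\begin{equation}\label{eq:relaxc}
\left\{\begin{array}{lll}
\vartheta_d^c:=&\sup&\gamma\\
&\ \mathrm{s.t.}&f^-+V(0,\cdot)-\gamma\in\IQ(\phi^-,\psi)_{2d},\quad f^+-V(T,\cdot)\in\IQ(\phi^+,\psi)_{2d},\\
&&\ell+\mathcal DV\in\IQ\big(\nabla_uH,\ (\psi,\,t(T-t))\big)_{2d},\quad V\in\R[t,z],\ \deg V\le d.
\end{array}\right.
\end{equation}
Call $R$ valid if some optimal trajectory, with a costate, stays in $Q_R$ and satisfies $\dot z=P$, $\nabla_uH=0$, $\phi^-(z(0))=0$ and $\phi^+(z(T))=0$. Integrating along this trajectory gives $\vartheta^c_d\le f_{\min}$.

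\begin{theorem}\label{th:cont}
Suppose $\nabla_u^2H\succ0$ on $[0,T]\times Q_R$. For every $r$, we have $\vartheta_d^c\ge f_{\min}(d^{-r})-d^{-r}$ for all large $d$. If $R$ is valid and $h^+$ is empty, then $0\le f_{\min}-\vartheta_d^c\le d^{-r}$ for all large $d$.
\end{theorem}
\begin{proof}
Constants may now depend on the problem. With $V=(t-T-1)/(T+2)$, the three polynomials $1+V(0,\cdot)$, $\mathcal DV$ and $-V(T,\cdot)$ are positive constants. So the separation argument of Lemma~\ref{le:dual} applies to triples of polynomials, with $(1,0,0)$ as the interior point. If $\vartheta_d^c<+\infty$, we obtain functionals $\Lambda^-,\Lambda,\Lambda^+$, nonnegative on the initial, running and terminal cones, such that
\[
\Lambda^-(1)=1,\qquad\vartheta_d^c=\Lambda^-(f^-)+\Lambda(\ell)+\Lambda^+(f^+),
\]
and
\begin{equation}\label{eq:liou}
\Lambda^+(V(T,\cdot))-\Lambda^-(V(0,\cdot))=\Lambda(\mathcal DV)\qquad(\deg V\le d).
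\end{equation}
Taking $V=1$ and $V=t$ gives $\Lambda^+(1)=1$ and $\Lambda(1)=T$. Thus Lemma~\ref{le:calc} holds for their extensions $\E^-,\E,\E^+$, with $t\in[0,T]$ as one more coordinate for $\E$.

Use the maps $\bar U,\bar P$ of Appendix~\ref{sc:app}, with $t$ as a parameter. They are regular functions of $(t,z)$, and $u-\bar U$ and $P-\bar P$ are null. Let $\Phi_{t',t}$ be the flow of $\dot z=\bar P(t,z)$. For regular $G^+(z)$ and $G(t,z)$, the function
\[
V(t,z):=G^+(\Phi_{T,t}(z))+\int_t^TG(t',\Phi_{t',t}(z))\,\dd t'
\]
is regular and solves $\partial_tV+\bar P^\top\nabla_zV=-G$. Inserting $\pi V$ into \eqref{eq:liou} gives
\[
\E^+(G^+)+\E(G)\approx\E^-(V(0,\cdot)).
\]
This replaces Lemma~\ref{le:transport}. Define $J$ and $\Psi$ as in Step~1, with the sum replaced by an integral along $w_t(z):=\big(\Phi_{t,0}(z),\bar U(t,\Phi_{t,0}(z))\big)$. Then $\vartheta_d^c\approx\E^-(J)$, and the entries of $\Psi$ are null.

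Call $a$ good if $w_t(\rho a)\in Q_{R+2\theta/3}$ for all $t$. On a good ball, $\dd\ell+\partial_t(\hat\nu^\top\dd\hat y)=(\nabla_uH)^\top\dd\hat u=0$, so \eqref{eq:dJ} holds.

For the other balls, take $\omega$ as before on $\R^{2k+m}$ and put $\Omega:=\int_0^T\omega(w_t)^2\,\dd t$. Then $\E^-(\Omega)\approx\E(\omega(z,\bar U)^2)\approx0$. Lemma~\ref{le:calc}(iii), applied under the integral, gives $\E^-(\chi_a^2\Omega)\gtrsim0$ for every $a$. These $O(d^k)$ numbers sum to $\E^-(\Omega)$, so each is negligible. If $a$ is not good, then $\Omega$ is at least a positive constant on $B_a$, because $w_t(z)$ is Lipschitz in $(t,z)$. Hence $\chi_a\sqrt\Omega$ is tame and null, and so is $\chi_a^2=(\chi_a\sqrt\Omega)(\chi_a/\sqrt\Omega)$.

Steps 3 and 4 now apply without change. The last claim follows as in Corollary~\ref{co:main}.
\end{proof}

\section{Examples and lower bounds}\label{sc:ex}
Three of the four examples use the following observation. Cut the chain between blocks $j$ and $j+1$, and write $f=f'+f''$ accordingly. Let $\mu'$ and $\mu''$ be probability measures on the points that satisfy all constraints of the left and right blocks, respectively. Suppose their moments of degree at most $2d$ in $z_j$ agree. Then they define a feasible functional, and so
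\begin{equation}\label{eq:glue}
\vartheta_d\le\int f'\,\dd\mu'+\int f''\,\dd\mu''.
\end{equation}

\begin{example}[Finite convergence can fail]\label{ex:finite}
Let $k=m=1$, $s=2$, $R=1$, $F_i=u$ and $\tau_1=\tau_2=\tau\le1$. There are no endpoint costs or constraints. Put
\[
Y(t):=t+\tau t^3,\qquad S(t):=\tfrac13t^3+\tfrac35\tau t^5,\qquad w_1:=u_1-y_0^3,\qquad w_2:=-u_2-y_2^3,
\]
and
\[
\ell_1:=S(y_0)+\tau y_0^2w_1+w_1^2,\qquad\ell_2:=-S(y_2)-\tau y_2^2w_2+w_2^2.
\]
In $\ell_2$, the symbol $y_2$ stands for $y_1+\tau u_2$. The data are polynomial in $\tau$, and $\partial_u^2H_i=2$ at $\tau=0$. So Assumption~\ref{as:1} holds with a single $M$ for all small $\tau$.

Define $v:\R\to\R$ by $v(Y(t))=\tau S(t)$. Then $v'(Y(t))=\tau t^2$ and $|v''(Y(t))|=2\tau|t|/(1+3\tau t^2)\le1$. At a feasible point, $y_1=Y(y_0)+\tau w_1=Y(y_2)+\tau w_2$. Taylor's theorem therefore gives $\tau\ell_1\ge v(y_1)$ and $\tau\ell_2\ge-v(y_1)$, with equality when $w_1=w_2=0$. So $f_{\min}=0$. For every $t$, the point
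\[
y_0=y_2=t,\quad y_1=Y(t),\quad u_1=-u_2=t^3,\qquad\nu_0=\nu_2=0,\quad\nu_1=-\tau t^2
\]
is a minimizer with its costates. It lies in $Q_1$ for $|t|\le\frac12$, and its two halves cost $\tau S(t)$ and $-\tau S(t)$.

However, $S(t)$ is not a polynomial in $z_1=(Y(t),-\tau t^2)$. Indeed, $z_1=(0,1)$ at both complex roots of $1+\tau t^2$, while $S=-\frac4{15}t^3$ takes different values at them. So on $[-\frac12,\frac12]$, the function $S$ lies outside the finite-dimensional space of polynomials of degree at most $2d$ in $z_1$. Hence some finitely supported signed measure annihilates this space but not $S$. Its total mass is zero. After scaling, it is a difference $\mu'-\mu''$ of probability measures with $\int S\,\dd\mu'<\int S\,\dd\mu''$. By \eqref{eq:glue},
\[
\vartheta_d<f_{\min}\qquad\text{for every }d.
\]
The end blocks only impose $\nu_0=\nu_2=0$. The same measures are therefore feasible for the two-block CS-LME relaxation exactly as it is defined in \cite{QT}. They remain feasible if a large ball constraint is added to each block of the original problem, which makes the blocks archimedean and keeps them nonsingular. So the hypotheses of the convergence theorem in \cite{QT} do not imply finite convergence.
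\end{example}

\begin{example}[The optimality conditions are needed]
Let $k=m=4$, $R=1$, $F_i=u$, $\ell_i=|u|^2/2$ and $f^-=0$, with no endpoint constraints. Let
\[
f^+(x)=x_1^2x_2^2+x_1^2x_3^2+x_2^2x_3^2+x_4^4-4x_1x_2x_3x_4.
\]
This form is nonnegative but not SOS \cite{CL}. We have $f_{\min}=0$, and Corollary~\ref{co:main} applies when the steps are small. Suppose $f+\varepsilon$, with $\varepsilon\le1$, has a sparse or dense certificate of order $d$ that uses only the dynamics and the box constraints. Substituting $y_i=x$ and $u_i=0$ gives
\[
f^++\varepsilon=|q_0|^2+\sum\nolimits_j(1-x_j^2)|q_j|^2,
\]
where the $q_j$ are polynomial vectors of degree at most $d$.

The $q_j$ are bounded by an absolute constant on $Q_{1/2}$. By Bernstein's inequality, $f^++\varepsilon=|v|^2$ on $Q_{1/4}$ for a smooth vector $v$ whose third derivatives are $O(d^3)$. For $\rho\le\frac14$, let $w$ be the quadratic Taylor polynomial of $\xi\mapsto\rho^{-2}v(\rho\xi)$ at $0$. On the unit ball,
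\[
|w(\xi)|=\big(f^+(\xi)+\varepsilon\rho^{-4}\big)^{1/2}+O(d^3\rho).
\]
The SOS polynomials of degree at most four form a closed cone that does not contain $f^+$. So for some $c\in(0,\frac14]$, the inequalities $d^3\rho\le c$ and $\varepsilon\rho^{-4}\le c$ cannot both hold. Taking $\rho=cd^{-3}$ gives $\varepsilon>c^5d^{-12}$ for every $s$. We have not optimized the exponent; see \cite{BGH,ZG} for sharp degree bounds for Putinar certificates.
\end{example}

\begin{example}[The order must be exponential in the horizon]
Let the state be $(a,b,c)\in\mathbb C^3=\R^6$, and let $R=1$. The initial constraints are $|a|^2=1$, $b=1$ and $c=0$. The terminal state is free and costs $3x-x^3$, where $x=\operatorname{Re}b$. A scalar control has running cost $u^2/2$ and does not enter the dynamics. One \emph{round} consists of five stages of duration one:
\[
\dot c=ab;\qquad\dot b=-c\bar a;\qquad\dot b=a;\qquad\dot a=c-b;\qquad\dot c=-a.
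\]
Each stage changes one coordinate at a constant rate, so Euler steps of any size integrate it exactly. For $|a|=|b|=1$, a round maps $(a,b,0)$ to $(ab,a,0)$, and the state stays in $Q_1$.

Run $n$ rounds, and then undo them by running the negated stages in reverse order. Thus $T=10n$, and $M$ does not depend on $n$. The final state equals the initial state, so $f_{\min}=2$. The derivative of $3x-x^3$ vanishes at $\pm1$. Hence the optimal costates are zero and $R$ is valid.

Let $a$ be uniform on the unit circle, and set all controls and costates to zero. Let $\mu'$ be the law of the first half of the trajectory that starts at $(a,1,0)$. Let $\mu''$ be the law of the second half of the trajectory that ends at $(a,-1,0)$. With $N_j$ the Fibonacci numbers, the middle state is
\[
(A,B,0)=\big(a^{N_{n+1}}b^{N_n},\ a^{N_n}b^{N_{n-1}},\ 0\big),\qquad b=\pm1.
\]
A polynomial of degree at most $2d$ in this state is a combination of the functions $A^jB^l$ with integers $|j|+|l|\le2d$. Suppose $2d<N_{n+1}$. Since $N_n$ and $N_{n+1}$ are coprime, $jN_{n+1}+lN_n\ne0$ unless $j=l=0$. So every nonconstant $A^jB^l$ in this range has mean zero under both measures. By \eqref{eq:glue}, $f_{\min}-\vartheta_d\ge4$ whenever $2d<N_{n+1}$, and $N_{n+1}$ is exponential in $T$.
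\end{example}

\begin{example}[Bounds on the controls destroy the uniform rate]\label{ex:bounds}
Let $k=m=1$, $F_i=0$ and $\tau_i=1/n$. Add the constraints $u_i\ge0$ and $0\le y_0\le1$, and form the CS-LME relaxation with inequality constraints as in \cite{QT}. There are two halves of $n+1$ steps each, so $T\le4$. Their running costs are
\[
\tfrac12u^2-u\Big(y-\frac{j-c}n\Big),\qquad j=0,\dots,n,
\]
with $c=0$ in the first half and $c=\frac12$ in the second. Let $B(x)=x^3-\frac32x^2+\frac12x$ be the third Bernoulli polynomial. The endpoint cost of each half is $B(ny+c+1)/(6n^3)$. All coefficients are bounded independently of $n$, and $\partial_u^2H_i=1$.

Minimize over the controls and use $B(x+1)-B(x)=3x^2$. The cost of a half becomes $B(\{ny+c\})/(6n^3)$, where $\{\cdot\}$ is the fractional part. The minimum of $B$ on $[0,1]$ is $-\beta$ with $\beta=\sqrt3/36$, attained at $\frac12+\frac{\sqrt3}6$. Since $B(\{x\})+B(\{x+\frac12\})=\frac14B(\{2x\})$, we have $f_{\min}=-\beta/(24n^3)$.

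Each half has $n$ minimizers $y\in(0,1)$, and the two sets of minimizers interlace. At such a minimizer, the KKT system of the half holds with the middle costate equal to zero. All variables are then bounded by an absolute constant, which we take as $R$. The divided difference on these $2n$ points has alternating signs and annihilates polynomials of degree at most $2n-2$. Its positive and negative parts, once normalized, give measures $\mu',\mu''$ for \eqref{eq:glue} when $n=d+1$. Hence $\vartheta_d\le-\beta/(3n^3)$ and
\[
f_{\min}-\vartheta_d\ge\frac{7\beta}{24(d+1)^3}.
\]
\end{example}

\section{Conclusions and discussions}\label{sc:end}
For discretized optimal control problems that satisfy Assumption~\ref{as:1}, the order needed by the CS-LME relaxation is independent of the number of blocks and subpolynomial in the accuracy. In the worst case it is exponential in the horizon. The optimality conditions are responsible for the fast rate, but they do not guarantee finite convergence.

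Some questions remain. We have not proved an exponential rate. The constants $d_r$ come from general Positivstellensatz bounds and are not explicit, so the theorem does not predict which order suffices in a given computation. It would be interesting to know whether an order polynomial in $\log(1/\varepsilon)$ is always enough. Example~\ref{ex:bounds} excludes a uniform superpolynomial rate for this relaxation under control bounds. It leaves open what happens when the number of switchings is limited and the switching times are treated as additional variables.

\appendix
\section{Solving the equations of a block}\label{sc:app}
We prove Lemma~\ref{le:step}, omitting the index $i$. The third derivatives of $H$ are bounded on $Q_{R+3}$. So there is a constant $\theta\in(0,1]$ with $\nabla_u^2H\succeq(2M)^{-1}I$ on $Q_{R+3\theta}$. Let $\varsigma$ and the tilde notation be as in Section~\ref{sc:proof}.

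\emph{The control.} Choose finitely many closed balls $\{|u-a_l|\le r_l\}$ in $\R^m$ that contain $Q_{R+\theta}$ and whose intersection lies in the interior of $Q_{R+2\theta}$. One large ball for each facet suffices. Let $\varrho$ be a smooth convex function that vanishes on $(-\infty,0]$, has positive derivative on $(0,\infty)$, and is affine on $[1,\infty)$. Put
\[
b(u):=\sum\nolimits_l\varrho\big(|u-a_l|^2-r_l^2\big).
\]
Then $b$ is convex and vanishes on $Q_{R+\theta}$. Its Hessian is uniformly positive definite outside $Q_{R+2\theta}$, and its derivatives of order at least two are bounded.

Let $\zeta(u)$ be a smooth function that is $1$ on $Q_{R+2\theta}$ and $0$ outside $Q_{R+3\theta}$. For a large constant $C$, the map
\[
\Gamma(y,u,\nu'):=\nabla_u\big[\zeta(u)\,H(\varsigma(y),u,\varsigma(\nu'))+C\,b(u)\big]
\]
satisfies $\partial_u\Gamma\succeq(2M)^{-1}I$ everywhere. It equals $\nabla_uH$ on $Q_{R+\theta}$. Its derivatives of positive order are bounded, and so is $\Gamma(y,0,\nu')$. Hence $\Gamma=0$ has a unique solution $u=\bar U(y,\nu')$, and implicit differentiation shows that $\bar U$ is regular. So is
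\[
\bar P(y,\nu'):=\tilde P\big(y,\bar U(y,\nu'),\nu'\big).
\]

Write $\equiv$ for equality on $Q_R$ modulo combinations of the entries of $\phi^{(i)}$ with regular coefficients. On $Q_R$ we have $\nabla_uH=\Gamma=A_1(u-\bar U)$, where $A_1$ is the average of $\partial_u\Gamma$ along the segment from $\bar U$ to $u$. The matrix $A_1$ is regular and $A_1\succeq(2M)^{-1}I$, so its inverse is regular. Thus $u\equiv\bar U(y,\nu')$. By \eqref{eq:had}, also $P\equiv\bar P(y,\nu')$. These two relations use only the equation $\nabla_uH=0$.

\emph{The step.} Choose $\tau_0\le1$ so that $\tau_0\bar P$ has Lipschitz constant at most $\frac12$. For $\tau\le\tau_0$, the equation $z'=z+\tau\bar P(y,\nu')$ has a unique solution $z'=\Phi(z)$. By implicit differentiation, the derivatives of $\Phi$ of positive order are bounded. Let $\Phi_\nu$ be its costate part, and set
\[
U(z):=\bar U(y,\Phi_\nu(z)),\qquad X(z):=\bar P(y,\Phi_\nu(z)).
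\]
These maps are regular, and $\Phi(z)=z+\tau X(z)$. Property (a) holds because $\Gamma=\nabla_uH$ and $\tilde P=P$ on $Q_{R+\theta}$.

For (b), identity \eqref{eq:had} gives
\[
0\equiv z'-z-\tau\bar P(y,\nu')=(I-\tau A_2)\big(z'-\Phi(z)\big),
\]
where $A_2$ is a regular matrix with $\|\tau A_2\|\le\frac12$. Hence $z'\equiv\Phi(z)$. One more use of \eqref{eq:had} yields $u\equiv U(z)$ and $P\equiv X(z)$.\qed

\end{document}
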